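# A HEXAGON THEOREM FOR FACILITIES OF FREE SHAPE COVERING AT MOST HALF OF THE AREA SERVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study several facilities of equal prescribed area whose locations and shapes are all decision variables. Demand is uniform in the plane, and each customer uses the facility at least expected Euclidean distance. When the facilities take up at most half of the area served, we prove a sharp lower bound on the average distance in every periodic configuration. It is attained only by the regular honeycomb with the same facility in each cell. This facility is a convex oval with six-fold symmetry, and it is not a disc. The bound is asymptotically exact in every bounded region of positive area whose boundary has measure zero.*

Keywords: Location theory, expected distances, optimal shape, hexagon theorem.

## 1. INTRODUCTION

Parks and industrial estates occupy land, and a customer travels to some point inside them. A planner who must provide many such facilities has to decide where they go and what shape they take. The two decisions are coupled, because the best shape depends on the district served and the districts depend on the shapes.

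Drezner [7] locates a circular facility. Carrizosa, Conde, Muñoz-Márquez and Puerto [3] develop the Weber problem with expected distances for any fixed shape, and end by asking for the optimal shape when only the area is prescribed. Carrizosa, Muñoz-Márquez and Puerto optimize the sides of one rectangular facility [4], and show that mobile units with no size constraint should be concentrated at points [5]. For one facility of free shape the answer is a level set of the expected distance, by the bathtub principle [11]. With several facilities, convexity is lost and the districts have curved boundaries.

For point facilities and uniform demand the honeycomb is optimal, by the moment theorem of L. Fejes Tóth [9]; see also [10, 12]. G. Fejes Tóth [8] gives a stability version. Bourne, Peletier and Theil [2] and Bourne and Cristoferi [1] add costs depending on the demand served, and Chen and Xie [6] study hexagonal layouts in location-routing. In all these works the facilities are points.

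The moment theorem extends to circular facilities, whose expected distance is a radial function. But discs are not optimal, and a facility of free shape can adapt to an irregular district. The gain from adapting is of the same order as the loss caused by the irregularity. The aim of this paper is to show that the loss always prevails, for Euclidean distances, uniform demand and facilities taking up at most half of the area. This answers the multifacility form of the question in [3] under those assumptions.

Section 2 states the model and the result. Section 3 bounds the gain from changing a shape. Section 4 bounds the loss in an irregular polygon, refining the side-by-side argument of [9, 10]. Section 5 compares the two.

## 2. FORMULATION AND NOTATION

A *facility of size $a$* is a compactly supported probability measure $Q$ on $\mathbb R^2$ with density at most $1/a$. The main example is the uniform measure on a compact set of area $a$. Its expected distance from $x$ is
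$$\psi_Q(x)=\int|x-y|\,dQ(y).$$

Let $\Gamma$ be a lattice with fundamental domain $T$. Facilities $Q_1,\dots,Q_N$ of size $a$ are repeated periodically, and may overlap. We minimize
$$W=\int_T\ \min_{i\le N,\ g\in\Gamma}\psi_{Q_i}(x-g)\,dx .$$

The following notation is used throughout:

- $B_s$ = the closed disc of radius $s$ about the origin, and $\psi_s$ = the expected distance to it;
- $H$ = the regular hexagon circumscribed about $B_1$, with area $|H|=2\sqrt3$ and circumradius $R=2/\sqrt3$;
- $U(y)=\int_H|x-y|\,dx$;
- $F^*$ = the sublevel set of $U$ of area $a$, $Q^*$ = its uniform measure, and $\psi^*=\psi_{Q^*}$;
- $J=\int_H\psi^*$.

Since $\int_H\psi_Q=\int U\,dQ$ and $U$ is strictly convex, $Q^*$ is the unique best facility of size $a$ for the district $H$. We choose the unit of length so that $|T|=N|H|$.

**THEOREM 2.1:** *If $0<a\le|H|/2$, then $W\ge NJ$. Equality holds if and only if the periodic family is obtained by tiling the plane with copies of $H$, each carrying the corresponding copy of $Q^*$.*

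We shall see that $F^*\subset B_{3/4}$, so these optimal facilities are disjoint.

**COROLLARY 2.1:** *Let $0<\alpha\le1/2$, and put $C(\alpha)=J/|H|^{3/2}$ with $a=\alpha|H|$. Let demand be uniform on a bounded set $\Omega$ of positive area. Let $L_N$ be the infimum of the average distance achieved by $N$ facilities of size $\alpha|\Omega|/N$.*

*(i) If $\Omega$ is a fundamental domain of a lattice, for instance a rectangle, then $L_N\ge C(\alpha)\sqrt{|\Omega|/N}$ for every $N$.*

*(ii) If $\partial\Omega$ has measure zero, then $L_N\sqrt{N/|\Omega|}\to C(\alpha)$.*

We use the moment theorem [9] in the following form. *If $\phi$ is bounded and nondecreasing, and $N$ points are repeated by $\Gamma$, then*
$$\int_T\phi\big(\operatorname{dist}(x,\text{points})^2\big)\,dx\ge N\int_H\phi(|x|^2)\,dx. \tag{1}$$
It follows from the usual statement for convex polygons with at most six sides, applied to large parallelograms.

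From now on $a=\pi\rho^2\le|H|/2$, so $\rho^2\le0.5514$. Decimal constants are rounded in the safe direction.

## 3. PROPERTIES

We write $x=(r,\theta)$ and $y=(s,\omega)$ in polar coordinates, and put $\varphi=\theta-\omega$. The direction $\theta=0$ points to the midpoint of a side of $H$.

Let $\sqrt{1-z}=1-\sum_{n\ge1}b_nz^n$. The $b_n$ decrease and sum to 1, with $b_1=1/2$, $b_2=1/8$ and $b_6=21/1024$. For $t=s/r\le1$, the factorization $|x-y|=r\sqrt{1-te^{i\varphi}}\sqrt{1-te^{-i\varphi}}$ gives
$$|x-y|=c_0-2\sum_{n\ge1}c_n\cos n\varphi,$$
$$c_0=r\Big(1+\sum_{m\ge1} b_m^2t^{2m}\Big),\qquad c_n=rt^n\Big(b_n-\sum_{m\ge1}b_mb_{m+n}t^{2m}\Big).$$
The coefficients are symmetric in $r,s$, and $0<c_n\le rb_nt^n$. Taking $r=s$ gives $\sum b_mb_{m+1}=\frac12-\frac4{3\pi}<0.0756$.

The divergence theorem gives $\psi_s'(r)=2c_1/s$. Hence
$$\psi_s'(r)\ge1-0.1512\frac{s^2}{r^2}\quad(r\ge s),\qquad \frac{8r}{3\pi s}\le\psi_s'(r)\le\frac rs-\frac{r^3}{8s^3}\quad(r\le s).\tag{2}$$
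For $r\ge s$, the quantity $r(\psi_s(r)-r)/s^2$ is a power series in $t$ with nonnegative coefficients, and $\psi_s(s)=32s/(9\pi)$. Thus
$$\psi_s(r)\le r+0.132\,s^2/r\qquad(r\ge s).\tag{3}$$

For $x\neq0$ define
$$k(x,y)=|x-y|-|x|+x\cdot y/|x| .$$
This function is convex in $y$, and
$$0\le k\le\frac{s^2}{2r},\qquad0\le\partial_sk\le\min\Big(2,\frac{2s}r\Big).\tag{4}$$
By (2) and convexity,
$$\partial_s\int_{B_{3/4}}k(x,y)\,dx\ge2\min(s,3/4).\tag{5}$$

**PROPERTY 3.1:** *Let $r\ge s$, and regard $k$ as a function of $\varphi$.*

*(a) Its Fourier coefficients of order $\pm1$ are nonnegative, those of higher order are negative, and all of these have modulus at most $s^2/(8r)$.*

*(b) Its variance is at most $s^4/(32r^2)$.*

*(c) The mean square of $\partial_\varphi k$ is at most $0.1512\,s^4/r^2$.*

*Proof:* The coefficients are $s/2-c_1$ and $-c_n$, which gives (a).

The variance is $r^2+s^2-c_0^2-2sc_1+s^2/2$. Insert the series and use
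$$\Big(\sum b_m^2t^{2m}\Big)^2\ge \frac{t^4}{16}+\frac{t^2}2\sum_{m\ge2}b_m^2t^{2m}.$$
The variance is then at most
$$s^2\Big(\frac{t^2}{32}-\frac12\sum_{m\ge2}(b_m-2b_{m+1})^2t^{2m}\Big),$$
which gives (b).

Finally, $\partial_\varphi|x-y|$ has mean square $s^2/2$. So $\partial_\varphi k$ has mean square $s^2-2sc_1$, which gives (c). □

Let $\nu$ and $\bar U$ be the rotational averages of $1_H$ and $U$. Let $y^*(\omega)=(\rho^*(\omega),\omega)$ describe $\partial F^*$.

**PROPERTY 3.2:** *The set $F^*$ is convex, has the symmetries of $H$, and is not a disc. On each circle about the origin, $\psi^*$ is nonincreasing for $0\le\theta\le\pi/6$. Moreover,*
$$0.996\rho\le\rho^*\le1.004\rho<3/4,\qquad|\psi^*-\psi_\rho|\le0.0008,$$
*and $|U-\bar U|\le0.005\rho^2$ on $B_{1.004\rho}$.*

*Proof:* Convexity and symmetry are inherited from $U$. We have
$$|x-y|=\frac1\pi\int_0^\infty\Big(1-\frac v{v+|x-y|^2}\Big)\frac{dv}{\sqrt v}.$$
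For fixed radii, $1/(v+|x-y|^2)$ is a positive multiple of a Poisson kernel in $\varphi$. Its average over rotations by multiples of $\pi/3$ is a multiple of a Poisson kernel in $6\varphi$. On the circle, a convolution of symmetric decreasing functions is symmetric decreasing.

Consequently, if a set has the symmetries of $H$ and its indicator is nondecreasing in $\theta\in[0,\pi/6]$, then its expected distance is nonincreasing there. Apply this first to $H$ and then to $F^*$.

Since $c_6>0$, the sixth Fourier coefficient of $U$ on $\partial B_\rho$ does not vanish. So $F^*$ is not a disc.

Only $H\setminus B_1$, whose area is below $0.3226$, contributes to $U-\bar U$. For $s\le1.004\rho$ this gives
$$|U-\bar U|\le 2(0.3226)\,b_6\frac{s^6}{1-s^6}\le0.005\rho^2.$$
As $U=\int_Hk\,dx+\text{const}$, (2) and (4) give $\partial_sU\ge8s/3$ for $s\le1$. Changing $s$ from $\rho$ by $\pm0.004\rho$ therefore changes $U$ by more than $0.01\rho^2$. The level defining $F^*$ is taken by $U$ somewhere on $\partial B_\rho$, so the bounds on $\rho^*$ follow.

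The difference between $Q^*$ and the uniform measure on $B_\rho$ has mass zero, six-fold symmetry and total variation at most $0.00802$. Project it radially onto $\partial B_\rho$, moving points by at most $0.004\rho$. Only the orders $6j$ then contribute, and $c_n\le\rho b_n$. Also $\sum_j b_{6j}\le b_6+\frac16\sum_{n>6}b_n<0.06$. Hence $|\psi^*-\psi_\rho|\le0.00802\rho(0.004+0.12)<0.0008$. □

Define $f(r^2)$ as the value of $\psi^*$ at the following point of radius $r$:

- on the ray $\theta=0$, if $r\le1$;
- on $\partial H$, if $1\le r\le R$;
- on the ray $\theta=\pi/6$, if $r\ge R$.

As a function on the plane, $f$ means $f(|x|^2)$.

**PROPERTY 3.3:** *The function $f$ is continuous and increasing, with $\psi^*\le f$ in $H$ and $\psi^*\ge f$ outside $H$. Furthermore,*
$$f'\ge0.45\ \text{ on }[\tfrac9{16},1],\qquad f'\ge0.4\ \text{ on }[\tfrac9{16},\tfrac43],\qquad f'\ge0.38\ \text{ on }[\tfrac9{16},1.22^2].$$
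*Also $f(1)-f(\frac9{16})\ge0.22$, $f(\frac43)\le1.22$, and $\partial_r\psi^*\ge0.92$ for $r\ge R$.*

*Proof:* The comparison with $\psi^*$ follows from angular monotonicity.

The function $\psi^*-0.996^2\psi_{0.996\rho}$ is convex and has the symmetries of $H$. It is therefore nondecreasing along rays, and along each side of $H$ away from the midpoint. By (2), for $r\ge3/4$ both $\partial_r\psi^*$ and $2rf'(r^2)$ are at least $0.992(1-0.084/r^2)$. This gives the lower bounds. The bound on $f(4/3)$ follows from (3) and Property 3.2. □

Put
$$K_x(\omega)=k(x,y^*(\omega)),\qquad K^\circ_x(\omega)=k(x,(\rho,\omega)).$$
For a function $Z$ of $\omega$, let $\bar Z$ be its mean and $\|Z\|$ its standard deviation.

**PROPERTY 3.4:** *For all $x\ne0$, $|K_x-K_x^\circ|\le0.00804\rho^2/r$. Moreover,*
$$\|K^\circ_x\|\le\frac{0.1768\rho^2}r\quad\text{and}\quad\|K_x\|\le\frac{0.185\rho^2}r\quad(r\ge\tfrac34),\qquad\|\partial_\theta K_x\|\le0.41\rho^2\quad(r\ge1),$$
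$$\Big\|\int_HK_x\,dx\Big\|=0,\qquad\Big\|\int K_x\,\nu(x)\,dx\Big\|\le0.005\rho^2 .$$

*Proof:* The first three bounds follow from (4) and Properties 3.1 and 3.2.

Let $d=|x-y|$, and let $\gamma$ be the angle at $y$ in the triangle $0xy$. Differentiating $\partial_\varphi k=s\sin\varphi\,(r/d-1)$ gives
$$|\partial_s\partial_\varphi k|\le \frac sr\sin\gamma+\frac sd|\sin\gamma\cos\gamma|\le3s\qquad(r\ge1,\ s\le3/4).$$
With Property 3.1(c), this yields $\|\partial_\theta K_x\|\le(0.389+0.013)\rho^2$.

Up to constants, the last two integrals are $U(y^*)$, which is constant, and $\bar U(y^*)$. □

In the next two properties, $Q$ is any facility of size $a$ with centroid $0$, and $w=\psi_Q-\psi^*$.

**PROPERTY 3.5:** *One has $\psi_Q(x)\ge|x|$ and $w(x)\ge-|x|/32-0.0008$.*

*Proof:* The first bound is Jensen's inequality. For the second, it suffices to prove $\psi_Q\ge\psi_\rho-r/32$, and by scaling we may take $\rho=1$.

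For $0\le\xi<1$,
$$\psi_Q(x)=\xi r+\int\big(|y-x|+\xi\,(y-x)\cdot x/r\big)\,dQ(y).$$
The integrand is a gauge of $y-x$ whose unit ball is an ellipse of area $\pi(1-\xi^2)^{-3/2}$. By the bathtub principle, the integral is at least $\frac23(1-\xi^2)^{3/4}$.

Choose $u\in(0,1]$ with $r^2=1/u-u$, and take $\xi=\sqrt{1-u^2}$. Then
$$\psi_Q\ge\eta(r):=\frac{1-u^2/3}{\sqrt u},\qquad\eta'=r\sqrt u,\qquad\eta^2=r^2+\frac u3+\frac{u^3}9.$$

For $r\le1$ we have $u\ge(1-r^2/4)^2$ and $\eta(0)=\psi_1(0)$. So (2) gives $\psi_1-\eta\le r^4/32\le r/32$.

For $r\ge1$ we have $r^{-2}\le1.62u$. Using also $u^3/9\ge0.0675u-0.02025$, we get
$$\eta^2-\Big(\frac{31r}{32}+\frac{0.132}r\Big)^2\ge\frac{0.0615}u+0.311u-0.276>0.$$
Now apply (3). □

**PROPERTY 3.6:** *Let $\mu$ be a finite signed measure with compact support and no atom at $0$. Put $g(y)=\int k(x,y)\,d\mu(x)$ and $Z=\int K_x\,d\mu(x)$. Suppose that $\partial_sg\ge2\vartheta\min(s,3/4)$ along every ray, where $\vartheta>0$, and that $\bar Z-Z\le m\rho^2$. Then*
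$$\int w\,d\mu\ge-\Big(1+\frac m{5.95\,\vartheta}\Big)\frac{\|Z\|^2}{2\vartheta\rho^2}.$$

*Proof:* The measure $Q-Q^*$ has zero mass and zero first moment. Hence
$$\int w\,d\mu=\int(g-\bar Z)\,d(Q-Q^*)\ge-\frac1a\Big(\int_{F^*}(g-\bar Z)_++\int_{\mathbb R^2\setminus F^*}(\bar Z-g)_+\Big).$$
Fix a ray and let $z=Z(\omega)-\bar Z$. If $z\ge0$, only the first integral receives a contribution, which is at most
$$\int_0^{\rho^*}\big(z-\vartheta(\rho^{*2}-s^2)\big)_+s\,ds\le\frac{z^2}{4\vartheta}.$$
If $z<0$, only the second does, and the contribution is at most
$$\int_0^\infty\big(|z|-2\vartheta\rho^*v\big)_+(\rho^*+v)\,dv=\frac{z^2}{4\vartheta}\Big(1+\frac{|z|}{6\vartheta\rho^{*2}}\Big).$$
Integrating in $\omega$ completes the proof. □

## 4. THE DEFECT OF A POLYGON

Let $P$ be a convex polygon with $n$ sides and $0$ in its interior. Let $p(\theta)$ be the square of its radial function, and $h$ the distance from $0$ to $\partial P$. Put
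$$[q]=\min\big(\max(q,1),\tfrac43\big),\qquad\lambda=\tfrac{10}9,\qquad G(p)=2\int_\lambda^p([q]-\lambda)\,dq,\qquad\ell_0=\tfrac\pi6.$$

Side $j$ subtends an angle $2\ell_j$ with bisector $\theta_j$. On its sector define
$$\tilde p=1+\frac{\tan^2(\theta-\theta_j)}{3\tan^2\ell_j},\qquad\hat p=\sec^2\frac{(\theta-\theta_j)\ell_0}{\ell_j}.$$
Let $\bar P,\tilde P,\hat P$ be the star-shaped sets with squared radial functions $[p],\tilde p,\hat p$. They all lie between $B_1$ and $B_R$.

Let $E(\ell)$ be the integral of $\lambda^2-\tilde p^2$ over a sector of half-angle $\ell$. Set
$$D(\ell)=E(\ell)-E(\ell_0)-E'(\ell_0)(\ell-\ell_0),\qquad\kappa=\ell_0E'(\ell_0)-E(\ell_0),$$
$$D=\sum_jD(\ell_j),\qquad M=\int([p]-\tilde p)^2\,d\theta.$$
With $p_H$ the function $p$ for $H$, the *defect* of $P$ is
$$\sigma=\int G(p)\,d\theta-\int G(p_H)\,d\theta+\kappa(n-6).$$

**PROPERTY 4.1:** *One has $\kappa\ge0$, $D\ge0$ and $\sigma\ge D+M$. If $\sigma<0.025$, then*
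$$h\ge0.8,\qquad D\ge0.136\sum_j(\ell_j-\ell_0)^2,\qquad5\le n\le8.$$

*Proof:* Consider any segment subtending the angles $|\theta|\le\ell<\pi/2$, and let $\zeta=\tilde p-\lambda$. Since $1\le\tilde p\le4/3$, the convex function $G$ satisfies
$$G(p)\ge G(\tilde p)+2\zeta(p-\tilde p)+([p]-\tilde p)^2=2\zeta p+\lambda^2-\tilde p^2+([p]-\tilde p)^2.$$
With $t=\tan\theta$, the measure $p\,d\theta$ is a positive multiple of $(1+\tau t)^{-2}dt$, where $|\tau|\tan\ell<1$. The even part of this density is nondecreasing in $|t|$. The function $\zeta$ is even, increases with $|t|$, and satisfies $\int\zeta\,dt=0$. Hence $\int\zeta p\,d\theta\ge0$, and
$$\int G(p)\,d\theta\ge E(\ell)+\int([p]-\tilde p)^2d\theta.\tag{6}$$
Equality holds for a side of $H$. Varying the length of that side in (6) shows that $E'(\ell_0)=2G(4/3)=8/81$.

Let $\beta(v,\ell)=\arctan(v\tan\ell)$ for $0\le v\le1$. Then
$$\beta_{\ell\ell}=\frac{v(1-v^2)\sin2\ell}{(1-(1-v^2)\sin^2\ell)^2}\ge0 .$$
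Substitute $\theta=\beta(v,\ell)$ in $E$ and integrate by parts. Using $(1-z)^{-2}\ge1+2z$, we obtain
$$E''(\ell)=\frac83\int_0^1v\Big(1+\frac{v^2}3\Big)\beta_{\ell\ell}\,dv\ge(0.406+0.451\sin^2\ell)\sin2\ell.\tag{7}$$
Thus $E$ is convex. As $E(0+)=0$, we get $\kappa\ge0$.

By (6), the *excess* $\kappa+\int(G(p)-\frac4{81})\,d\theta$ of a segment is at least $D(\ell)+\int([p]-\tilde p)^2d\theta\ge0$. The excesses of the sides of $P$ sum to $\sigma$, so $\sigma\ge D+M$.

Now suppose $\sigma<0.025$. For $\ell\le\ell_0$, Taylor's formula and (7) give
$$\frac{D(\ell)}{(\ell-\ell_0)^2}\ge\int_0^1v\,(0.406+0.451v^2/4)\,0.866\,v\,dv>0.136 .$$
On $[\pi/6,\pi/3]$ the ratio exceeds $0.22$. In particular $D(\pi/3)>0.06$, so no $\ell_j$ reaches $\pi/3$. This proves the bound on $D$. Since $\sum\ell_j=\pi$, it implies
$$D\ge0.136\,\ell_0^2\,(n-6)^2/n,\tag{8}$$
and hence $5\le n\le8$.

It remains to bound $h$. We have $G<4/81$ exactly when $5/6<p<4/3$. We claim that $\int(\frac4{81}-G(p))_+d\theta\le\kappa$ along any whole line, at distance $d>0$ from the origin.

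If $d^2\ge5/6$, the claim is the nonnegativity of the excess of the segment $p\le4/3$, or is trivial when that segment is empty. For smaller $d$ the integral increases with $d$, because $|d\theta/dp|=d/(2p\sqrt{p-d^2})$. This proves the claim.

Each excess is therefore at least $\int(G-\frac4{81})_+d\theta$. Since $G-\frac4{81}=\frac29(\frac56-p)$ for $p\le1$, we obtain
$$\sigma\ge\tfrac49\,\big|B_{\sqrt{5/6}}\setminus P\big|.$$
If $h<0.8$, the last set contains a circular segment of area greater than $0.067$. Then $\sigma>0.029$, a contradiction. □

**PROPERTY 4.2:** *If $\sigma<0.025$, then $H$ and $F^*$ can be rotated together so that*
$$\Big\|\int_{\bar P}K_x\,dx\Big\|\le\big(0.232\sqrt M+0.36\sqrt D\big)\rho^2 .$$

*Proof:* Write $\delta_j=\ell_j-\ell_0$. We pass from $\bar P$ to $\tilde P$ and then to $\hat P$, using Property 3.4.

First, $|\bar P\triangle\tilde P|\le\sqrt{\pi M/2}$. This step costs at most $0.232\sqrt M\rho^2$.

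Next, consider the circle $r^2=1+v^2/3$ in a sector of half-angle $\ell$. The sets $\tilde P$ and $\hat P$ omit centred arcs of half-angles $\beta(v,\ell)$ and $\beta(v,\ell_0)\ell/\ell_0$. Since $\beta/\ell$ is nondecreasing in $\ell$, the two sets are nested in this sector. They differ there by the area $|A(\ell)-A(\ell_0)\ell/\ell_0|$, where
$$A(\ell)=\frac23\int_0^1v\beta\,dv=\frac13\Big(\frac\ell{\sin^2\ell}-\cot\ell\Big).$$
We have $0\le A''\le E''/4$ by (7), and $0<A'(\ell_0)-A(\ell_0)/\ell_0<0.0176$. Thus
$$|\tilde P\triangle\hat P|\le0.0176\sum|\delta_j|+D/4\le0.175\sqrt D,$$
and this step costs at most $0.033\sqrt D\rho^2$.

It remains to prove $\|\int_{\hat P}K_x\,dx\|\le0.326\sqrt D\rho^2$.

**Case 1.** $n=6$.

Let $u_j$ be the angular displacements of the vertices of $P$ from those of $H$. Rotate $H$ so that $\sum u_j=0$. Since $u_{j+1}-u_j=2\delta_j$, the discrete Wirtinger inequality on the 6-cycle gives $\sum u_j^2\le4\sum\delta_j^2$.

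The set $\hat P$ is the image of $H$ under $\theta\mapsto\theta+u(\theta)$, where $u$ interpolates the $u_j$ linearly. This map preserves $B=B_{\sqrt{13/12}}$. Hence
$$\int_{\hat P}K_x\,dx-\int_HK_x\,dx=\int(1_H-1_B)\big((1+u')K_{(r,\theta+u)}-K_{(r,\theta)}\big)\,r\,dr\,d\theta.$$
The last factor in parentheses has standard deviation at most $(0.41|u|+0.185|u'|)\rho^2$.

In each sector, $H\triangle B$ is symmetric about the bisector and has area below $0.0417$, and $|u|$ is convex. The required quantity is therefore at most
$$0.0417\rho^2\Big(0.41\sum|u_j|+\frac{0.185}{\ell_0}\sum|\delta_j|\Big)\le0.12\rho^2\Big(\sum\delta_j^2\Big)^{1/2}\le0.326\sqrt D\rho^2.$$

**Case 2.** $n\in\{5,7,8\}$.

On the circle $r=\sec(b\ell_0)$, with $0<b<1$, we have $\nu=1-b$. In sector $j$, the function $1_{\hat P}-\nu$ has angular integral zero. Its primitive vanishing at the ends of the sector has $L^1$ norm $b(1-b)\ell_j^2$. Moreover,
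$$\int_1^Rb(1-b)\,r\,dr=\frac3\pi\Big(\frac1{\sqrt3}+\frac{12}\pi\ln\frac{\sqrt3}2\Big)<0.027 .$$
Integration by parts in $\theta$ bounds the required quantity by
$$\Big(0.41\cdot0.027\sum\ell_j^2+0.005\Big)\rho^2,\qquad\text{where }\sum\ell_j^2=(12-n)\ell_0^2+\sum\delta_j^2.$$
The terms not involving the $\delta_j$ total at most $0.0263\rho^2$ for $n=5$, and at most $0.0202\rho^2$ for $n=7,8$. By (8), $\sqrt D\ge0.0863$ and $\sqrt D\ge0.0729$ in these two situations. The remaining term is at most $0.013\sqrt D\rho^2$. The total is below $0.32\sqrt D\rho^2$. □

## 5. THE $G/U/N/F/T/l_2$ MODEL

We now treat the full problem, whose name follows the classification of [3]. Suppose first that the centroids in the periodic family are distinct. Let $q_{(1)}(x)\le q_{(2)}(x)$ be the two smallest squared distances from $x$ to them. Define a price
$$\Pi=f([\bar q]),\qquad\bar q=\tfrac12\big(q_{(1)}+q_{(2)}\big),$$
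so that $f(1)\le\Pi\le f(4/3)$. It plays the role of a dual variable, and separates the problem into one inequality for each facility.

Fix a facility $Q$ and put the origin at its centroid. Let $P$ be the Voronoi cell of that centroid, with defect $\sigma$. If $\sigma<0.025$, orient $H$ as in Property 4.2. Otherwise orient it arbitrarily. Define
$$X=\int(\Pi-f)_+-\int(\Pi-\psi_Q)_+-\int_H(\psi^*-f).$$

**THEOREM 5.1:** *For $0<a\le|H|/2$ one has $X+\sigma/10\ge0$, with equality only if $P=H$ and $Q=Q^*$. If $h<0.8$, then $X+\sigma/10\ge5\cdot10^{-5}$.*

*Proof:* Let $V=\{\psi_Q\le\Pi\}$. By Properties 3.3 and 3.5, $V\subset B_{1.22}$. Put
$$S=\int_V(f-\Pi)+\int(\Pi-f)_+=\int_{V\triangle\{f<\Pi\}}|f-\Pi|.$$
By Property 3.3,
$$X=S+\int_Vw+\int(1_V-1_H)(\psi^*-f)\ge S+\int_Vw.\tag{9}$$
Three cases must be distinguished.

**Case 1.** $\psi_Q>f(1)$ somewhere on $\partial B_{3/4}$.

With $\Pi$ held fixed, (9) shows that $X$ would be nonnegative if $Q$ were $Q^*$. Therefore
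$$X\ge\int\Delta,\qquad\Delta=\min(\psi_Q,\Pi)-\min(\psi^*,\Pi).$$
Everywhere $\Delta\ge\min(w,0)\ge-\delta$, where $\delta=r/32+0.0008$. We have $\int_{B_R}\delta\le0.1042$.

Outside $B_R$, Properties 3.3 and 3.5 give
$$\Delta\ge-\big(f(4/3)-\psi_Q\big)_+\ge-\big(0.0369-0.888(r-R)\big)_+ .$$
So that region contributes at least $-0.0058$.

Choose $\varepsilon\in(0,1)$ so that the convex function $\psi^*+\varepsilon w$ has maximum $f(1)$ on $\partial B_{3/4}$, attained at $x_0$ say. Then $\varepsilon w(x_0)\ge f(1)-f(9/16)\ge0.22$.

On $B_{3/4}$ we have $\psi^*+\varepsilon w\le f(1)$. Considering the two signs of $w$ gives $\Delta\ge\varepsilon w-\delta$ there.

Apply Property 3.6 to $\mu=1_{B_{3/4}}dx-\frac12(\text{unit mass at }x_0)$. By (4) and (5) we may take $\vartheta=1/3$. By (2), $\int_{B_{3/4}}K_x\,dx$ is within $0.0095\rho^2$ of a constant. Hence $\|Z\|\le0.133\rho^2$, and (4) allows $m=0.36$. It follows that $\int w\,d\mu\ge-0.018$, and so
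$$\int_{B_{3/4}}\varepsilon w\ge0.11-0.018=0.092.$$

Let $C$ be the part of $B_1$ beyond the tangent to $B_{3/4}$ at $x_0$. By convexity, $\psi^*+\varepsilon w\ge f(1)$ on $C$. Thus $w\ge0$ and $\psi_Q\ge f(1)$ on $C$, which gives $\Delta\ge0.45(1-r^2)$ there. We have $\int_C0.45(1-r^2)>0.018$ and $\int_C\delta>0.005$. Altogether,
$$X\ge0.092+0.018-(0.1042-0.005)-0.0058=0.005 .$$

*Two estimates for the remaining cases.* From now on $\psi_Q\le f(1)$ on $\partial B_{3/4}$, so $V\supset B_{3/4}$ by convexity. Put $Z=\int_VK_x\,dx$ and $Z^\circ=\int_VK^\circ_x\,dx$.

By Property 3.4, $|Z-Z^\circ|\le0.0617\rho^2$. The disc $B_{3/4}$ contributes a constant to $Z^\circ$. The positive part of a function with mean zero has mean at most half its standard deviation. So Property 3.1(b) gives
$$\overline{Z^\circ}-Z^\circ\le\pi(0.1768)(1.22-0.75)\rho^2\le0.2611\rho^2.$$
Property 3.6 now applies with $\vartheta=1$ and $m=0.385$. With (9) it gives
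$$X\ge S-0.294\,\big(\|Z\|/\rho^2\big)^2.\tag{10}$$

Next, let $\chi$ be a function with values in $\{-1,0,1\}$ that vanishes on $B_{3/4}$. Suppose that on the ray $\theta$ it equals $-1$ on a set of length $d_1(\theta)$ and $+1$ on a set of length $d_2(\theta)$.

By Property 3.1(a), $K^\circ_x$ and $K^\circ_{x'}$ have nonnegative covariance when $x,x'$ lie on the same ray outside $B_{3/4}$. Hence
$$\Big\|\int\chi K_x\,r\,dr\Big\|\le\Big(0.1768\sqrt{d_1^2+d_2^2}+0.00804(d_1+d_2)\Big)\rho^2\le0.1882\rho^2\sqrt{d_1^2+d_2^2}.$$
By the Cauchy–Schwarz inequality,
$$S\ge0.195\int(d_1^2+d_2^2)\,d\theta\quad\Longrightarrow\quad\Big\|\int\chi K_x\,dx\Big\|\le1.069\sqrt S\rho^2.\tag{11}$$

**Case 2.** $\psi_Q\le f(1)$ on $\partial B_{3/4}$, and $\sigma\ge0.025$.

Take $\chi=1_{V\setminus B_R}-1_{B_1\setminus V}$. By Property 3.3, $r|f-\Pi|\ge0.52(1-r)$ on $B_1\setminus V$, and $r|f-\Pi|\ge r-R$ on $V\setminus B_R$. So the hypothesis of (11) holds. Write
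$$1_V=\nu+\chi+(1_V-\nu)1_{B_R\setminus B_1}.$$

We estimate the last term with $K^\circ$ first. On each circle $\nu$ is constant, and $1_V$ has standard deviation at most $1/2$. By Parseval's identity and Property 3.1(a), this term contributes at most
$$\int_1^R2\pi r\cdot\frac{\rho^2}{8r}\cdot\frac12\,dr\le0.0608\rho^2.$$
Replacing $K^\circ$ by $K$ adds at most $0.0079\rho^2$, and the term $\nu$ adds at most $0.005\rho^2$. Thus (10) gives
$$X\ge S-0.294\big(1.069\sqrt S+0.074\big)^2\ge-0.00243 .$$
Hence $X+\sigma/10\ge5\cdot10^{-5}$.

**Case 3.** $\psi_Q\le f(1)$ on $\partial B_{3/4}$, and $\sigma<0.025$.

Here $h\ge0.8$ by Property 4.1. Write the other centroids as $2h_jn_j$, with $|n_j|=1$ and $h_j\ge h$. Then
$$r^2-\bar q\ge\max_j\,2h_j(x\cdot n_j-h_j),$$
with equality in $P$.

Fix a ray, and let $r_P=\sqrt p$ and $r_*=\sqrt{[p]}$. For every $j$ we have $x\cdot n_j\le h_jr/r_P$, with equality for some $j$. Therefore
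$$\bar q-r^2\ge1.28(1-r/r_P)\quad(r\le r_P),\qquad r^2-\bar q\ge1.28(r/r_P-1)\quad(r\ge r_P).$$
For $r\ge3/4$ we also have $|r^2-r_*^2|\ge1.28|r/r_*-1|$.

Consider separately $r_P\le1$, $1<r_P<R$ and $r_P\ge R$. In each situation these inequalities show that $r^2-[\bar q]$ has the sign of $r-r_*$, and that
$$\big|r^2-[\bar q]\big|\ge1.28\,|r/r_*-1|\qquad(r\ge3/4).$$
In particular $S=\int_{V\triangle\bar P}|f-\Pi|$.

Take $\chi=1_V-1_{\bar P}$. On $[3/4,r_*]$, Property 3.3 gives $r|f-\Pi|\ge0.512\,r(r_*-r)/r_*$, and this lower bound decreases with $r$. Since $d_1\le r_*-3/4$, its integral over a set of length $d_1$ is at least
$$0.256\,d_1^2\Big(1-\frac{2d_1}{3r_*}\Big)\ge0.256\,d_1^2\Big(\frac13+\frac1{2R}\Big)\ge0.195\,d_1^2.$$
On $[r_*,1.22]$ we have $r|f-\Pi|\ge0.48(r-r_*)$, which contributes at least $0.24\,d_2^2$.

So (11) applies. With Property 4.2, it gives
$$\|Z\|/\rho^2\le1.069\sqrt S+0.232\sqrt M+0.36\sqrt D.$$
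By the Cauchy–Schwarz inequality and Property 4.1,
$$0.294\big(\|Z\|/\rho^2\big)^2\le0.294\,\big(1.069^2+10\cdot0.232^2+10\cdot0.36^2\big)\Big(S+\frac{M+D}{10}\Big)\le0.88\Big(S+\frac\sigma{10}\Big).$$
Hence (10) gives $X+\sigma/10\ge0.12\,(S+\sigma/10)\ge0$.

Suppose equality holds. Then $D=M=0$, so $P=H$. Also $S=0$, so $V=H$ up to a null set. Now (9) gives $\int_Hw\le0$, and therefore $Q=Q^*$.

Finally, $h<0.8$ can occur only in Cases 1 and 2, where the stated strict bound was proved. □

*Proof of Theorem 2.1:* Assume first that the centroids are distinct. Let $f_i,X_i,\sigma_i$ refer to the facility $Q_i$. Pointwise, the least expected distance is at least $\Pi-\sum(\Pi-\psi_Q)_+$, the sum running over the periodic family. Thus
$$W\ge\int_T\Pi-\sum_{i=1}^N\int(\Pi-f_i)_++N\int_H(\psi^*-f)+\sum_{i=1}^NX_i .$$

For a centroid at squared distance $q$,
$$(\Pi-f(q))_+=\big(\Pi-f([q])\big)_++\big(f(1)-f(q)\big)_+.$$
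The first term on the right equals $\Pi-f([q_{(1)}])$ for a nearest centroid, and vanishes for all the others. Since $\int_Hf=\int_Hf([r^2])-\int(f(1)-f)_+$, we obtain
$$W-NJ\ge\int_Tf([q_{(1)}])-N\int_Hf([r^2])+\sum X_i .$$

The function $f([q])-0.4[q]$ is bounded and nondecreasing, so (1) applies to it. For the remaining part $0.4[q]$, note that
$$\int_P[r^2]\,dx=\lambda|P|+\frac14\int G(p)\,d\theta-\frac\pi2G(0).$$
The $N$ Voronoi cells have total area $N|H|$. By Euler's formula they have at most $6N$ sides in all, and $\kappa\ge0$. Therefore
$$0.4\Big(\int_T[q_{(1)}]-N\int_H[r^2]\Big)\ge\frac1{10}\sum\sigma_i.$$
Theorem 5.1 now gives
$$W-NJ\ge\sum_{i=1}^N\Big(X_i+\frac{\sigma_i}{10}\Big)\ge0 .$$

If two centroids coincide, translate the facilities slightly so as to separate them. Some cell then has $h<0.8$, and continuity of $W$ gives $W\ge NJ+5\cdot10^{-5}$.

Equality therefore forces every Voronoi cell to be a copy of $H$ carrying its copy of $Q^*$. Conversely, in such a configuration each hexagon can be served by its own facility, so $W\le NJ$. □

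*Proof of Corollary 2.1:* Rescale so that $|\Omega|=N|H|$. For (i), repeat the facilities periodically. This cannot increase the cost on $\Omega$, so Theorem 2.1 applies.

For (ii), tile the plane with copies of $H$. Only $o(N)$ of them meet $\partial\Omega$. Deleting the facility of a hexagon costs $O(1)$, provided a neighbouring hexagon keeps its own.

Place copies of $Q^*$ in all hexagons meeting $\Omega$. Delete $o(N)$ pairwise non-adjacent interior ones, so that $N$ remain. The cost is at most $NJ+o(N)$.

For the reverse bound, take any $N$ facilities. Enclose $\Omega$ in a period of the tiling made of $N'\ge2N$ hexagons. Add a copy of $Q^*$ in each of these hexagons not contained in $\Omega$. Then delete $o(N)$ non-adjacent added facilities, so that $N'$ facilities remain in all. The complement of $\Omega$ in the period is served at cost at most $(N'-N)J+o(N)$. By Theorem 2.1, the cost on $\Omega$ is at least $NJ-o(N)$. □

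## 6. CONCLUDING REMARKS

For uniform demand, Euclidean distances and facilities taking up at most half of the area, we have determined the optimal locations, districts and shapes together. The result is exact for periodic configurations whose lattice admits the honeycomb, and asymptotic for bounded regions with boundary of measure zero. No convexity, connectedness or congruence of the facilities was assumed. The optimal shape is never a disc, although its radius differs from that of the disc of equal area by at most $0.4\%$.

The bound one half comes from our estimates. We expect Theorem 2.1 to hold for larger facilities, but we have not proved this. Other gauges and non-uniform demand also remain to be treated.

## REFERENCES

1. D. P. Bourne and R. Cristoferi, Asymptotic optimality of the triangular lattice for a class of optimal location problems, *Communications in Mathematical Physics*, 2021, *387*, pp. 1549-1602.
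2. D. P. Bourne, M. A. Peletier and F. Theil, Optimality of the triangular lattice for a particle system with Wasserstein interaction, *Communications in Mathematical Physics*, 2014, *329*, pp. 117-140.
3. E. Carrizosa, E. Conde, M. Muñoz-Márquez and J. Puerto, The generalized Weber problem with expected distances, *RAIRO Recherche opérationnelle*, 1995, *29*, pp. 35-57.
4. E. Carrizosa, M. Muñoz-Márquez and J. Puerto, Location and shape of a rectangular facility in $\mathbb R^n$. Convexity properties, *Mathematical Programming*, 1998, *83*, pp. 277-290.
5. E. Carrizosa, M. Muñoz-Márquez and J. Puerto, A note on the optimal positioning of service units, *Operations Research*, 1998, *46*, pp. 155-156.
6. X. Chen and W. Xie, Asymptotic optimality of hexagonal layouts in Euclidean location-routing, arXiv:2611.38388, 2026.
7. Z. Drezner, Location of regional facilities, *Naval Research Logistics Quarterly*, 1986, *33*, pp. 523-529.
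8. G. Fejes Tóth, A stability criterion to the moment theorem, *Studia Scientiarum Mathematicarum Hungarica*, 2001, *38*, pp. 209-224.
9. L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd edition, Springer, 1972.
10. P. M. Gruber, A short analytic proof of Fejes Tóth's theorem on sums of moments, *Aequationes Mathematicae*, 1999, *58*, pp. 291-295.
11. E. H. Lieb and M. Loss, *Analysis*, 2nd edition, American Mathematical Society, 2001.
12. F. Morgan and R. Bolton, Hexagonal economic regions solve the location problem, *American Mathematical Monthly*, 2002, *109*, pp. 165-172.
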